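\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}

\title{Information about direction in large neuronal populations coding for arbitrarily many types of movement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an earlier study Del Prete and Treves considered $N$ independent neurons whose directional tuning has a random gain for each of $p$ types of movement. During the initial rise of the information with $N$, pooling the types was found to destroy a sizeable fraction of the information about direction. Yet a large population can recognize the type, and may then lose nothing. Here we ask how many types can be pooled before the loss reappears.
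For gaussian or thresholded gaussian firing, with fixed noise and fixed smooth tuning, we evaluate the directional and the full information up to an error which vanishes as $N\to\infty$, uniformly in $p$. The loss rises from zero to a finite limit as a normal distribution function of $(\ln p-NC)/\sqrt{NV}$, where $C$ and $V$ are single-cell constants. In this window the population works, on each trial, at one of two precisions. The Fisher information, the mutual information and the optimal squared error measure respectively their arithmetic, geometric and harmonic mean.
We then let the type move the preferred directions. Skewed shifts can make the limiting posterior non-gaussian and add an explicit term to the information. Finally, if the preferred directions are drawn anew for each type, the whole directional information disappears across a window of the same form.
\end{abstract}

\section*{Introduction}

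The information carried by a large population of independent neurons is well understood when the correlate is of a single kind. For a fixed discrete set it approaches the entropy of the set \cite{ST,Li}. For a continuous correlate it grows as half the logarithm of the Fisher information \cite{CB,BN}.

Del Prete and Treves \cite{DT} introduced a model with both kinds of dimension, the direction of a movement and its type. They were motivated by recordings in which pooling four types roughly halved the information about direction. At large noise, and to second order in $N$, they found this {\it averaged} information to decrease with the number $p$ of types. The large $N$ behaviour of the {\it full} information, at fixed $p$, was examined there and in \cite{D}.

Yet at fixed $p$ a sufficiently large population identifies the type, so that pooling should cost nothing. If instead $p\to\infty$ first, the gains act as an additional noise. How many types does it take to pass from one situation to the other? Is the precision lost gradually, as more types become compatible with the response? Does the Fisher information still determine the mutual information on the way?

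We answer these questions for all $p$ at once. For the model of \cite{DT}, with any fixed noise level and any non-degenerate distribution of gains, we prove that the averaged information, in nats, is
\begin{equation}
I_{\rm av}=\frac12\ln\frac{2\pi N}{e}+\frac{\Phi(-z)}{2}\ln J_1+\frac{\Phi(z)}{2}\ln J_\infty+o(1),
\qquad z=\frac{\ln p-NC}{\sqrt{NV}},
\label{main}
\end{equation}
as $N\to\infty$, uniformly in $p\geq1$. Here $\Phi$ is the standard normal distribution function, and $J_1$ and $J_\infty$ are the Fisher informations of a cell whose gain is respectively known and unknown. The constant $C$ is the information a cell carries about its gain at known direction, and $V$ is the corresponding variance.

The closest earlier results belong to the theory of random codes, since the gains for one type form a random codeword. Below $e^{NC}$ codewords the message can be decoded, and above this number the output looks as if there were no code \cite{HV}. The transition has width $\sqrt N$ \cite{PPV,WH}, and it produces a jump in the error of estimating the codeword itself \cite{MGS}. Work on joint communication and sensing treats the estimation of a continuous parameter when the codeword is known \cite{Y}, and shows that a sensor ignorant of a random codeword can attain the error of the averaged model \cite{Q}. The two plateaus in eq.(\ref{main}) and the position of the window are thus to be expected.

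Inside the window, however, the loss is the difference between two informations of order $N$ which agree also at order $\sqrt N$, so that both are needed to constant order. We are not aware of an earlier evaluation of this difference. The answer is not always the simple interpolation (\ref{main}): when the type also shifts the preferred directions, a case left aside in \cite{DT}, a further term can appear.

We first derive an approximation for the information about a random discrete correlate, and apply it twice, with the direction known and unknown. We then describe the posterior distribution of the direction, and turn last to type-dependent preferred directions.

\section*{The gaussian and {\it tg} models}

The direction $\vartheta$ is uniform on the circle, and the type $s$ is independent of it and uniform on $\{1,\dots,p\}$. Neuron $i$ has a uniformly distributed preferred direction $\vartheta^0_i$ and, for each type, a parameter $\varepsilon^i_s$ with distribution $\varrho$. All these quenched variables are independent. With $\psi_i=\vartheta-\vartheta_i^0$, the firing rate is
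\[
\eta_i=f(\psi_i,\varepsilon^i_s)+\sigma Z_i\quad\mbox{(gaussian model)},\qquad
\eta_i=\big(f(\psi_i,\varepsilon^i_s)+\sigma Z_i\big)_+\quad\mbox{({\it tg} model)},
\]
where the $Z_i$ are independent standard normal variables and $\sigma>0$. We assume that $f$ and its first three derivatives in $\psi$ are continuous in $\psi$ and uniformly bounded. Neither $f$, $\varrho$ nor $\sigma$ depends on $N$ or $p$. The {\it gain model} of \cite{DT} is
\begin{equation}
f(\psi,\varepsilon)=\varepsilon\,\bar\eta(\psi)+(1-\varepsilon)\eta^f,\qquad \bar\eta(\psi)=\eta^0\cos^{2m}(\psi/2),
\label{gain}
\end{equation}
with $\varepsilon\in[0,1]$, $\eta^0>0$, a real $\eta^f$ and an integer $m\geq1$.

Let $w(\eta|\psi,\varepsilon)$ be the density of one rate. In the {\it tg} model it is taken with respect to Lebesgue measure on $(0,\infty)$ plus a unit mass at zero. Put $\bar w(\eta|\psi)=\int w\,d\varrho(\varepsilon)$. Unless otherwise stated we assume:
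\begin{itemize}
\item[(H1)] The type matters: for a set of $\psi$ of positive measure, $f(\psi,\varepsilon)$ is not almost surely constant in $\varepsilon$.
\item[(H2)] The direction survives averaging: for no rotation $t\neq0$ is $\bar w(\cdot|\psi+t)=\bar w(\cdot|\psi)$ for almost all $\psi$.
\end{itemize}
Both hold in the gain model if $\varrho$ is not a point mass. For (H2), note that the mean rate under $\bar w$ is a strictly increasing continuous function of $\bar\eta(\psi)$, so that it has a unique maximum on the circle.

Write $Y=(\vartheta_i^0,\eta_i)_{i\leq N}$, $X_s=(\varepsilon^i_s)_{i\leq N}$ and $\cX=(X_1,\dots,X_p)$. The quenched averages of the full, the averaged and the type-specific information are
\[
I_{\rm full}=I(\vartheta,s;Y|\cX),\qquad I_{\rm av}=I(\vartheta;Y|\cX),\qquad I_{\rm sp}=I(\vartheta;Y|s,\cX).
\]
The last one does not depend on $p$. By the chain rule,
\begin{equation}
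I_{\rm full}=I_{\rm av}+I(s;Y,\vartheta|\cX)=I_{\rm sp}+I(s;Y|\cX).
\label{chain}
\end{equation}

\subsection*{Single-cell quantities}

Throughout, $\E$ averages over all variables, primes denote derivatives in the angle, $\phi$ is the standard normal density, and $K$ denotes constants independent of $N$ and $p$. Define
\[
\ell_1=\ln w,\qquad \ell_\infty=\ln\bar w,\qquad j=\ell_1-\ell_\infty,\qquad c(\psi,\eta)=\E[j|\psi,\eta].
\]
We have $|j|\leq K(1+|\eta|)$ and $|\partial_\psi^kw|\leq K(1+|\eta|)^kw$ for $k\leq3$. Hence the first three derivatives of $\ell_1$, $\ell_\infty$ and $c$ are bounded by a polynomial in $|\eta|$, uniformly in $\psi$ and $\varepsilon$. This justifies the differentiations under averages made below. In particular $\E\ell_1'=0$ and $\ell'_\infty=\E[\ell_1'|\psi,\eta]$. Our results involve the constants
\[
J_1=\E\,\ell_1'^{\,2},\qquad J_\infty=\E\,\ell_\infty'^{\,2},\qquad C=\E j,\qquad V=\Var j,
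\]
\[
\mu_3=\E(j-C)^3,\qquad b=\frac{\Var c}{V},\qquad r=\frac{\E[j\ell_\infty']}{\sqrt{VJ_\infty}} .
\]

By (H2), $J_1\geq J_\infty>0$. By (H1), $(\eta-f)^2$ is not constant in $\varepsilon$ for large $\eta$ and a set of $\psi$ of positive measure. Thus $\E\Var(j|\psi,\eta)>0$, which gives $V>0$ and $b<1$. Since $\E[j\ell'_\infty]=\Cov(c,\ell'_\infty)$, we have $r^2\leq b$.

The distribution of $j$ is not supported on a lattice. Otherwise $j$, being continuous in $\eta>0$, would be constant there for almost all $(\psi,\varepsilon)$. The functions $w(\cdot|\psi,\varepsilon)$ would then be proportional to one another on $\eta>0$, against (H1).

Integration by parts around the circle gives $\E g'=-\E[g\ell_1']$ for $g=j$ and for $g=c$. Since $\E j'=0$, we obtain
\begin{equation}
\E[j\ell_1']=0,\qquad \E c'=-r\sqrt{VJ_\infty}.
\label{parts}
\end{equation}
In the gain model $w$ and $c$ depend on $\psi$ only through $\bar\eta(\psi)$. Therefore $\E[c'|\psi]$ is $\bar\eta'(\psi)$ times a continuous function of $\bar\eta(\psi)$, and its integral around the circle vanishes. So {\it in the gain model $r=0$}. In that model also $J_1>J_\infty$, because for $\eta>0$ the score $\ell_1'=(\eta-f)\varepsilon\bar\eta'/\sigma^2$ is not a function of $(\psi,\eta)$ alone.

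\section*{Evaluation of the information about a discrete correlate}

This section does not use the form of the model. Let $X_1,\dots,X_p$ be independent and identically distributed, and let an observation $O$ be drawn from a positive density $P(O|X_s)$. By symmetry we may compute as if the true type were $s=1$, and we do so from now on. With $P(O)$ the marginal density, put
\[
U_s=\ln\frac{P(O|X_s)}{P(O)},\qquad U=U_1,\qquad L=\ln p,\qquad T=\frac1p\sum_{s\geq2}e^{U_s},
\]
\[
F=\Prob(U\leq L\,|\,O),\qquad \delta=\E\,e^{-|U-L|},
\]
and assume $\E|U|<\infty$. The information is $\E[U-\ln(e^{U-L}+T)]$, that is
\begin{equation}
I(s;O|\cX)=\E\min(U,L)-\E D,\qquad D=\ln(e^{U-L}+T)-(U-L)_+ .
\label{exact}
\end{equation}
We show that $D$ is close to $D_0=\one_{U\leq L}\ln F$, whose mean is $\E[F\ln F]$.

The first step is the truncation familiar from the random energy model \cite{BKL}. Given $O$ the $X_s$ are independent, and for $s\geq2$ Bayes' rule gives
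\begin{equation}
\E[e^{U_s}g(X_s,O)\,|\,O]=\E[g(X_1,O)\,|\,O].
\label{tilt}
\end{equation}
For $|g|\leq1$ put $W_s=e^{U_s}g(X_s,O)\one_{U_s\leq L}$ and
\[
T_g=\frac1p\sum_{s\geq2}W_s,\qquad F_g=\E[g(X_1,O)\one_{U\leq L}|O].
\]
By eq.(\ref{tilt}) each $W_s$ has conditional mean $F_g$ and conditional second moment at most $\E[e^U\one_{U\leq L}|O]$. The latter also bounds $F_g^2$, and the bias of $T_g$ is $-F_g/p$. Adding the variance to the squared bias, and using $\Prob(U_s>L)=\E[e^{-U}\one_{U>L}]$, we get
\begin{equation}
\E(T_g-F_g)^2\leq\delta,\qquad \Prob\big(U_s>L\mbox{ for some }s\geq2\big)\leq\delta .
\label{trunc}
\end{equation}
In particular, outside an event of probability $\delta$ the sum $T$ equals $T_1$, its truncated version with $g=1$.

When $U>L$ we have $0\leq D-D_0\leq Te^{L-U}$. As $\E[T|O]\leq1$, this case contributes at most $\delta$ to $\E|D-D_0|$. When $U\leq L$ and $T=T_1$,
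\[
D-D_0=\ln(1+x_1+x_2),\qquad x_1=\frac{e^{U-L}}F,\quad x_2=\frac{T_1-F}F ,
\]
so that $\min(1,|D-D_0|)\leq2\sqrt{x_1}+2|x_2|$. The Cauchy--Schwarz inequality and $\E[\one_{U\leq L}/F]\leq1$ give $\E[\sqrt{x_1}\one_{U\leq L}]\leq\sqrt\delta$. Conditional independence gives $\E[|x_2|\one_{U\leq L}]\leq\E|T_1-F|\leq\sqrt\delta$. Altogether,
\begin{equation}
\E\min(1,|D-D_0|)\leq6\sqrt\delta .
\label{close}
\end{equation}

It remains to control the tails. We have $e^D\leq1+T$ and $e^{-D}\leq1+p/\sum_se^{U_s}$. The mean of the last fraction equals that of $pe^{U_1}/\sum_se^{U_s}$ with $O$ independent of all the $X_s$, which is $1$ by symmetry. Therefore
\begin{equation}
\Prob(|D|>y)\leq4e^{-y},\qquad \Prob(|D_0|>y)=\E[F\one_{F<e^{-y}}]\leq e^{-y}.
\label{tails}
\end{equation}
For $a\geq0$ and $x\geq1$ one has $a\leq x\min(1,a)+(a-x)_+$. Hence $\E|D-D_0|\leq6x\sqrt\delta+10e^{-x/2}$. The choice $x=\ln(e/\delta)$ proves:

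\begin{lemma}\label{one}
For every $p\geq1$,
\[
\big|\,I(s;O|\cX)-\E\min(U,L)+\E[F\ln F]\,\big|\leq13\sqrt\delta\,\ln(e/\delta).
\]
\end{lemma}

\section*{The limit of large $N$}

Let $z=(L-NC)/\sqrt{NV}$. To prove a statement uniformly in $p$ it suffices to prove it along every sequence $(N,p)$ on which $N\to\infty$ and $z$ converges in $[-\infty,\infty]$. We fix such a sequence, and write $o_P(1)$ for terms vanishing in probability.

The triples $(\psi_i,\varepsilon^i_1,\eta_i)$ are independent and identically distributed, and an index $i$ denotes evaluation at the $i$th triple. For $a=1,\infty$ put
\[
G_N=\frac{\sum_i(j_i-C)}{\sqrt{NV}},\qquad \Gamma=\frac{\sum_i(c_i-C)}{\sqrt{NV}},\qquad \xi_a=\frac{\sum_i\ell'_{a,i}}{\sqrt{NJ_a}} .
\]
These variables are jointly asymptotically normal and have bounded fourth moments. The variance of $\Gamma$ is $b$ and the other variances are $1$. By eq.(\ref{parts}) and the definition of $r$,
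\begin{equation}
\Cov(G_N,\xi_1)=0,\qquad \Cov(G_N,\xi_\infty)=\Cov(\Gamma,\xi_\infty)=r .
\label{cov}
\end{equation}

\subsection*{One type, or infinitely many}

Let $\pi_1$ be the posterior density of the direction given $(Y,X_1)$, and $\pi_\infty$ the one given $Y$ alone. Let $\hat\vartheta_a$ be a maximizer of $\pi_a$. For $|t|\leq\pi$ we can write
\[
\pi_a(\vartheta+t)=\sqrt N\,e^{\Lambda_a(t)-R_a},\qquad \Lambda_a(t)=\sum_i\big[\ell_{a,i}(\psi_i+t)-\ell_{a,i}(\psi_i)\big],
\]
where $R_a$ is fixed by normalization. The following is the classical Laplace approximation \cite{IH,CB}. A proof with the moment bounds we need is given in the appendix.

\begin{lemma}\label{laplace}
For $a=1,\infty$:
\begin{itemize}
\item[(i)] $\sqrt{NJ_a}(\hat\vartheta_a-\vartheta)=\xi_a+o_P(1)$, and the left side has bounded fourth moment;
\item[(ii)] the total variation distance between $\pi_a$ and the normal density with centre $\hat\vartheta_a$ and variance $1/(NJ_a)$ is $o_P(1)$;
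\item[(iii)] $R_a=\frac12\ln(2\pi/J_a)+\frac12\xi_a^2+o_P(1)$, and $\E R_a^2\leq K$.
\end{itemize}
\end{lemma}
In particular,
\begin{equation}
I_{\rm sp}=\E\ln\big(2\pi\,\pi_1(\vartheta)\big)=\frac12\ln\frac{2\pi NJ_1}{e}+o(1).
\label{sp}
\end{equation}

\subsection*{The type, at known direction}

We apply Lemma \ref{one} with $O=(Y,\vartheta)$, so that $U=\sum_ij_i$ and $U\leq L$ means $G_N\leq z$. By the Berry--Esseen inequality,
\begin{equation}
\Prob(|U-L|\leq y)\leq K(1+y)/\sqrt N ,
\label{anti}
\end{equation}
and hence $\delta\to0$.

For independent, identically distributed, non-lattice summands with a finite third moment, the theorems of Esseen and Nagaev \cite{P} state that
\[
\sqrt N\,\big[\Prob(G_N\leq x)-\Phi(x)\big]\longrightarrow\frac{\mu_3}{6V^{3/2}}(1-x^2)\phi(x),
\]
and that the left side is bounded in absolute value by $K(1+|x|)^{-3}$. The convergence therefore holds in $L^1(dx)$. Integrating over $x>z$,
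\begin{equation}
\E\min(U,L)=NC-\sqrt{NV}\,\big[\phi(z)-z\Phi(-z)\big]-\frac{\mu_3}{6V}z\phi(z)+o(1).
\label{min}
\end{equation}

Given $(Y,\vartheta)$, the $j_i$ are independent with means $c_i$. By the law of large numbers their conditional variances add up to $N[(1-b)V+o_P(1)]$, and their conditional third absolute moments add up to a quantity of order $N$. The Berry--Esseen inequality for unequal summands gives
\begin{equation}
F=\Phi\left(\frac{z-\Gamma}{\sqrt{1-b}}\right)+o_P(1).
\label{F}
\end{equation}
Thus $-\E[F\ln F]=h_b(z)+o(1)$, where for $0\leq\beta<1$ we define
\begin{equation}
h_\beta(z)=-\int dx\,\phi(x)\,\Phi\left(\frac{z-\sqrt\beta\,x}{\sqrt{1-\beta}}\right)\ln\Phi\left(\frac{z-\sqrt\beta\,x}{\sqrt{1-\beta}}\right).
\label{h}
\end{equation}
This function is continuous, lies between $0$ and $1/e$, and vanishes at $z=\pm\infty$. We conclude that
\begin{equation}
I(s;Y,\vartheta|\cX)=\E\min(U,L)+h_b(z)+o(1).
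\label{known}
\end{equation}

\subsection*{The type, at unknown direction}

Now we take $O=Y$, and mark the corresponding quantities with a tilde. By Bayes' rule and Lemma \ref{laplace},
\begin{equation}
\Delta:=U-\tilde U=\ln\frac{\pi_1(\vartheta)}{\pi_\infty(\vartheta)}=R_\infty-R_1
=\frac12\ln\frac{J_1}{J_\infty}+\frac{\xi_\infty^2-\xi_1^2}{2}+o_P(1),
\label{Delta}
\end{equation}
and $\E\Delta^2\leq K$.

In this paragraph we use only $\E\Delta^2\leq K\ln^2N$, which will be convenient later. With eq.(\ref{anti}) it shows that $|\Delta|\leq N^{1/6}$ and $|U-L|>2N^{1/6}$, outside an event of probability $O(N^{-1/3}\ln^2N)$. Hence $\tilde\delta\to0$. Outside the same event $U$ and $\tilde U$ lie on the same side of $L$, so that
\begin{equation}
\tilde F=\E[F|Y]+o_P(1),\qquad
\E\min(U,L)-\E\min(\tilde U,L)=\E[\Delta\one_{U\leq L}]+o(1).
\label{same}
\end{equation}
In the second relation the integrands differ only on the exceptional event, and by at most $2|\Delta|$, so the Cauchy--Schwarz inequality bounds the error.

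Two standard jointly normal variables $\xi,G$ with correlation $r$ satisfy
\[
\E[(\xi^2-1)\one_{G\leq z}]=r^2\,\E[(G^2-1)\one_{G\leq z}]=-r^2z\phi(z).
\]
Since $\Delta$ is uniformly integrable, eqs.(\ref{cov}) and (\ref{Delta}) yield
\begin{equation}
\E[\Delta\one_{U\leq L}]=\frac{\Phi(z)}2\ln\frac{J_1}{J_\infty}-\frac{r^2}{2}z\phi(z)+o(1).
\label{shift}
\end{equation}

To find $\tilde F$ we must average eq.(\ref{F}) over the direction, with weight $\pi_\infty$. At fixed $Y$ we regard $\Gamma$ as a function of the direction. Taylor's formula, the law of large numbers and eq.(\ref{parts}) give, uniformly for bounded $u$,
\[
\Gamma\big(\vartheta+u/\sqrt{NJ_\infty}\big)=\Gamma(\vartheta)-ru+o_P(1).
\]
By Lemma \ref{laplace}(i), $\hat\Gamma:=\Gamma(\hat\vartheta_\infty)=\Gamma-r\xi_\infty+o_P(1)$. This is asymptotically normal with variance $b-r^2$. Moreover, uniformly for bounded $x$,
\begin{equation}
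\Gamma\big(\hat\vartheta_\infty+x/\sqrt{NJ_\infty}\big)=\hat\Gamma-rx+o_P(1).
\label{linear}
\end{equation}
Under $\pi_\infty$ the variable $x$ is asymptotically standard normal, by Lemma \ref{laplace}(ii). Hence
\[
\tilde F=\int dx\,\phi(x)\,\Phi\left(\frac{z-\hat\Gamma+rx}{\sqrt{1-b}}\right)+o_P(1)
=\Phi\left(\frac{z-\hat\Gamma}{\sqrt{1-b+r^2}}\right)+o_P(1),
\]
and Lemma \ref{one} gives
\begin{equation}
I(s;Y|\cX)=\E\min(U,L)-\E[\Delta\one_{U\leq L}]+h_{b-r^2}(z)+o(1).
\label{unknown}
\end{equation}

\section*{Information loss in pooling the types}

By eq.(\ref{chain}) the loss $I_{\rm sp}-I_{\rm av}$ is the difference between eqs.(\ref{known}) and (\ref{unknown}), in which $\E\min(U,L)$ cancels. Inserting eqs.(\ref{sp}), (\ref{min}) and (\ref{shift}) we obtain the main result.

\begin{theorem}\label{info}
Consider the gaussian or the {\it tg} model under (H1) and (H2). As $N\to\infty$, uniformly in $p\geq1$,
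\begin{align*}
I_{\rm av}={}&\frac12\ln\frac{2\pi NJ_1}{e}-\frac{\Phi(z)}2\ln\frac{J_1}{J_\infty}
+\left\{\frac{r^2}2z\phi(z)+h_{b-r^2}(z)-h_b(z)\right\}+o(1),\\
I_{\rm full}={}&I_{\rm av}+NC-\sqrt{NV}\,\big[\phi(z)-z\Phi(-z)\big]-\frac{\mu_3}{6V}z\phi(z)+h_b(z)+o(1).
\end{align*}
In the gain model (\ref{gain}) the term in braces is zero, and eq.(\ref{main}) holds.
\end{theorem}

In the gain model, then, pooling is asymptotically free if and only if $z\to-\infty$. It costs $\frac12\ln(J_1/J_\infty)$ whenever $z\to+\infty$, however fast $p$ grows.

\subsection*{The constants at large $\sigma$}

To compare with \cite{DT} we let $\sigma\to\infty$ in the constants of the gain model. Put $\lambda_1=\Var\varepsilon$ and $\lambda_2=\E\varepsilon^2$. Let $S$ be the score of the law of $\eta/\sigma$ with respect to $f/\sigma$, at $f=0$. It equals $Z$ in the gaussian model and $\E[Z|Z_+]$ in the {\it tg} model. Its variance $\kappa$ is accordingly $1$ or $\frac12+\frac1\pi$, the factor found in \cite{DT}. To first order in $1/\sigma$,
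\[
\ell_1'\simeq\frac{S\varepsilon\bar\eta'}\sigma,\qquad \ell_\infty'\simeq\frac{S(\E\varepsilon)\bar\eta'}\sigma,\qquad
j\simeq\frac{S(\varepsilon-\E\varepsilon)(\bar\eta-\eta^f)}\sigma .
\]
Together with the identity $\E e^{-j}=1$, this gives
\[
V\sim2C\sim\frac{\kappa\lambda_1}{\sigma^2}\,\E(\bar\eta-\eta^f)^2,\qquad
\frac{J_\infty}{J_1}\to\frac{\lambda_2-\lambda_1}{\lambda_2}.
\]
The last ratio is also the fraction of the initial slope which survives pooling as $p\to\infty$ in \cite{DT}. With their equiprobable gains $0,\frac12,1$ it equals $3/5$. A loss of $40\%$ in a small population thus becomes a loss of $\frac12\log_2\frac53\simeq0.37$ bits in a large one above the window.

\section*{Beyond the mutual information: single trials}

Let $\pi_*$ be the posterior density of the direction given $(Y,\cX)$, the type being unknown. We say that a type $s$ is {\it recognized} if it is the only one with $\tilde U_s>L$. This is the usual threshold decoder, and it uses only $(Y,\cX)$. By eq.(\ref{trunc}) a wrong type passes the threshold with vanishing probability. Up to events of vanishing probability, the true type is therefore recognized exactly when $U>L$.

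Define a probability density $q$ from $(Y,\cX)$ as follows. If $s$ is recognized, $q$ is the posterior computed as if $s$ were the true type. Otherwise $q$ is proportional to $\pi_\infty(\cdot)\,\Phi\big((z-\Gamma(\cdot))/\sqrt{1-b}\big)$.

At the true direction,
\[
\pi_*(\vartheta)=\pi_\infty(\vartheta)\,\frac{e^{U-L}+T}{e^{\tilde U-L}+\tilde T}.
\]
By eq.(\ref{close}), up to a factor $1+o_P(1)$ this equals $\pi_\infty(\vartheta)e^\Delta=\pi_1(\vartheta)$ when $U>L$, and $\pi_\infty(\vartheta)F/\tilde F$ when $U\leq L$. On the latter event $1/F$ and $1/\tilde F$ are bounded in probability, by eq.(\ref{tails}). With eqs.(\ref{F}) and (\ref{same}), it follows that $q(\vartheta)/\pi_*(\vartheta)=1+o_P(1)$.

Since $\vartheta$ has conditional density $\pi_*$, the mean total variation distance between $\pi_*$ and $q$ is $\E\big(1-q(\vartheta)/\pi_*(\vartheta)\big)_+$, which tends to zero. Lemma \ref{laplace} and eq.(\ref{linear}) give the shape of $q$, and we have proved:

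\begin{theorem}\label{post}
Under (H1) and (H2), uniformly in $p$, a type is recognized with probability $\Phi(-z)+o(1)$, and a wrong one with probability $o(1)$. Up to a total variation error $o_P(1)$, the posterior of the direction is as follows. If a type is recognized, it is normal with variance $1/(NJ_1)$. Otherwise $x=\sqrt{NJ_\infty}(\vartheta-\hat\vartheta_\infty)$ has posterior density proportional to
\begin{equation}
\phi(x)\,\Phi\left(\frac{z-\hat\Gamma+rx}{\sqrt{1-b}}\right),
\label{skew}
\end{equation}
which is standard normal when $r=0$.
\end{theorem}

\subsection*{Squared error and Fisher information}

Here we assume $r=0$. By eq.(\ref{cov}), $G_N$ is then asymptotically independent of $(\xi_1,\xi_\infty)$. Let $J$ be a random variable equal to $J_1$ with probability $\Phi(-z)$ and to $J_\infty$ with probability $\Phi(z)$.

Let $\mathcal E$ be the least mean squared angular error of an estimator based on $(Y,\cX)$. Under a normal posterior a truncated quadratic loss is minimized at the centre. Theorem \ref{post} therefore gives $N\mathcal E\geq\E\min(Z^2/J,M)-o(1)$ for every $M$, with $Z$ standard normal and independent of $J$.

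For the opposite bound, use the maximum likelihood estimate for the recognized type if there is one and this estimate lies within $M/\sqrt N$ of $\hat\vartheta_\infty$. Otherwise use $\hat\vartheta_\infty$. The error multiplied by $\sqrt N$ has bounded fourth moment, by Lemma \ref{laplace}(i), so its second moment converges to that of its limit law. As $M\to\infty$ the latter tends to the limit of $\E[1/J]$, by dominated convergence. Thus $N\mathcal E=\E[1/J]+o(1)$.

Let $\mathcal J=\E\,[\partial_\vartheta\ln P(Y|\vartheta,\cX)]^2$ be the quenched average of the Fisher information of the pooled distribution. The score, divided by $\sqrt N$, is
\[
\sqrt{J_\infty}\,\xi_\infty+\sum_s\omega_s\zeta_s,\qquad \omega_s=\frac{e^{U_s}}{\sum_{s'}e^{U_{s'}}},
\]
where $\zeta_s$ is $\sqrt{J_1}\xi_1-\sqrt{J_\infty}\xi_\infty$ evaluated with $X_s$ in place of $X_1$. Let $g$ clip its argument to $[-M,M]$. The $\omega_s$ are the posterior probabilities of the types given $(Y,\vartheta,\cX)$. By Jensen's inequality, replacing each $\zeta_s$ with $g(\zeta_s)$ changes the sum in $L^2$ by at most $\|\zeta_1-g(\zeta_1)\|_2\leq K/M$.

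Given $(Y,\vartheta)$, the variable $\zeta_1$ is a normalized sum of independent centred terms. Its conditional covariance with $G_N$ tends to $\E[(\ell_1'-\ell_\infty')j]/\sqrt V=0$. By Lyapunov's central limit theorem, $\zeta_1$ and $G_N-\Gamma$ are conditionally asymptotically normal and independent, the second with variance $1-b>0$. Since $g$ is odd, $\E[g(\zeta_1)\one_{U\leq L}|Y,\vartheta]=o_P(1)$. Eq.(\ref{trunc}), applied to $g/M$, now shows that
\[
\frac1p\sum_{s\geq2}e^{U_s}g(\zeta_s)=o_P(1).
\]
On the event $U\leq L$ we have $e^{U-L}=o_P(1)$, while $p/\sum_se^{U_s}=e^{-D}$ is bounded in probability. On the event $U>L$ we have $\omega_1=e^{-D}=1+o_P(1)$. Hence
\[
\sum_s\omega_sg(\zeta_s)=g(\zeta_1)\one_{U>L}+o_P(1),
\]
and both sides are bounded. Letting $M\to\infty$, the normalized score equals
\[
\sqrt{J_1}\,\xi_1\one_{U>L}+\sqrt{J_\infty}\,\xi_\infty\one_{U\leq L}
\]
up to an error vanishing in $L^2$. Taking the second moment and collecting the results:

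\begin{theorem}\label{means}
Assume (H1), (H2) and $r=0$, as in the gain model. Then, uniformly in $p$,
\[
\frac{\mathcal J}{N}=\E J+o(1),\qquad
I_{\rm av}=\frac12\ln\frac{2\pi N}e+\frac12\E\ln J+o(1),\qquad
N\mathcal E=\E\frac1J+o(1).
\]
\end{theorem}

When $J_1>J_\infty$ and $z$ stays bounded the three means differ. The usual large $N$ relations $I_{\rm av}\simeq\frac12\ln(2\pi\mathcal J/e)$ and $\mathcal E\simeq1/\mathcal J$ then both fail. Such failures are known for short observation times and non-gaussian noise \cite{BRP,WS}. Here they persist in an arbitrarily large population of smoothly tuned gaussian neurons.

\section*{Beyond gain modulation: moving preferred directions}

\subsection*{Small shifts}

We check that $r\neq0$ does occur. Take the gaussian model with $\sigma=1$ and
\[
f(\psi,\varepsilon)=\cos\psi+\tau\varepsilon\sin\psi ,
\]
where $\varepsilon$ is bounded, $\E\varepsilon=0$ and $\E\varepsilon^3\neq0$. The type shifts the preferred direction by $\arctan(\tau\varepsilon)$, and (H1), (H2) hold for $\tau\neq0$.

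Put $y=\eta-\cos\psi$, $a=\tau\sin\psi$ and $v=a\varepsilon$, so that $y=v+Z$. Then $c$ is a function of $(y,a)$, and $c'=\sin\psi\,\partial_yc+a'\partial_ac$. The second term averages to zero around the circle, as in the gain model. Differentiating the posterior mean of $j$ gives $\partial_yc=\Cov(v,\,vy-v^2/2\,|\,y,\psi)$. With remainders polynomial in $y$,
\[
\Var(v|y,\psi)=a^2\E\varepsilon^2+a^3y\,\E\varepsilon^3+O(a^4),\qquad \Cov(v,v^2|y,\psi)=a^3\E\varepsilon^3+O(a^4).
\]
Hence $\E[\partial_yc|\psi]=\frac12a^3\E\varepsilon^3+O(a^4)$ and
\[
\E c'=\frac3{16}\tau^3\,\E\varepsilon^3+O(\tau^4).
\]
By eq.(\ref{parts}), $r\neq0$ for small $\tau\neq0$.

The posterior (\ref{skew}) is then not gaussian inside the window. The probability that no type is recognized varies across the plausible directions, so that the failure to recognize one is itself informative. Moreover the term in braces in Theorem \ref{info} is strictly positive at $z=0$. Indeed $-F\ln F$ is strictly concave, and the limit of $\tilde F$ is a non-trivial conditional mean of the limit of $F$. So eq.(\ref{main}) is false for this model.

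\subsection*{Independent preferred directions}

Consider finally the variant of eq.(\ref{gain}) studied in \cite{D}, in which the preferred direction is drawn independently for each neuron and each type. In our notation the parameter is a pair $(\varepsilon,\chi)$, with $\chi$ uniform and independent of $\varepsilon$, and $\bar\eta(\psi)$ is replaced by $\bar\eta(\psi-\chi)$. We assume $\Prob(\varepsilon>0)>0$.

Then (H1) holds, but (H2) fails because $\bar w$ does not depend on $\psi$. Lemma \ref{laplace} remains valid for $a=1$, as the appendix shows, and still $\E[j\ell_1']=0$. The posterior $\pi_\infty$ is uniform, so
\[
\Delta=\ln(2\pi\sqrt N)-R_1,\qquad \E\Delta^2\leq K\ln^2N .
\]
Therefore $\delta,\tilde\delta\to0$ and eq.(\ref{same}) holds as before.

As $\psi_i-\chi$ is uniform, the conditional law of $j_i$ given $(\psi_i,\eta_i)$ does not depend on $\psi_i$. Thus $F$ is a function of $Y$, we have $\tilde F=F+o_P(1)$, and the two terms $\E[F\ln F]$ cancel. This leaves $I_{\rm sp}-I_{\rm av}=\E[\Delta\one_{U\leq L}]+o(1)$. Now $\Prob(U\leq L)=\Phi(z)+O(N^{-1/2})$, and $R_1$ is uniformly integrable and asymptotically independent of $G_N$. The loss is therefore $\Phi(z)I_{\rm sp}+o(1)$, which proves:

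\begin{theorem}
In the gaussian or the {\it tg} model with tuning (\ref{gain}), gains not almost surely zero, and preferred directions independent across types,
\[
I_{\rm av}=\frac{\Phi(-z)}{2}\ln\frac{2\pi NJ_1}{e}+o(1)
\]
as $N\to\infty$, uniformly in $p$. Here $C$ and $V$ are those of the pair $(\varepsilon,\chi)$.
\end{theorem}

\section*{Discussion}

We have determined how the directional information of a large population depends on the number of pooled movement types. With gain modulation, about $e^{NC}$ types can be pooled at no cost, and any larger number costs only a bounded amount. In between, the precision on a single trial takes no intermediate values. What changes with $p$ is the fraction of trials on which the type is recognized. The bounded cost relies on the tuning that the types have in common: with independent preferred directions nothing survives above the window.

The results have the following limits.
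\begin{itemize}
\item They are asymptotic in $N$, at fixed noise and tuning, and we have given no rate of convergence. We do not claim numerical accuracy for samples of about ten cells, such as those considered in \cite{DT}.
\item The informations are quenched averages. We have not shown that a single realization of the tuning curves follows the same curve inside the window.
\item The neurons fire independently, and the types are equiprobable with independent parameters. Correlated types could be recognized in part, which might produce intermediate precisions. This case remains open.
\end{itemize}

\appendix
\section{Details of the Laplace approximation}

We prove Lemma \ref{laplace}, dropping the index $a$. The function $k(t)=\E\Lambda(t)/N$ is continuous and is minus an averaged relative entropy. Apart from smoothness, we use only that $J>0$ and that $k(t)<0$ for $0<|t|\leq\pi$. For both values of $a$ this follows from (H2). For $a=1$ it also holds with independent preferred directions, since no rotation leaves $\bar\eta$ invariant.

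Let $B_i$ be a polynomial in $|\eta_i|$ bounding the first three derivatives of $\ell_i$. Choose $t_0\in(0,\pi)$ with $2t_0\E B\leq J/4$, and $\gamma>0$ with $k\leq-3\gamma$ on $t_0\leq|t|\leq\pi$. Take a finite net of this set, with mesh $\gamma/(2\E B)$. Since $\E\ell''=-J$, Markov's inequality for fourth moments shows that, with probability $1-O(N^{-2})$,
\[
\sum_iB_i\leq2N\E B,\qquad \Lambda''(0)\leq-\tfrac34NJ,\qquad \Lambda\leq-2\gamma N\ \mbox{ on the net}.
\]
On this event $\Lambda(t)\leq-\gamma N$ for $|t|\geq t_0$, and $\Lambda''\leq-NJ/2$ for $|t|\leq t_0$. The latter gives
\begin{equation}
\Lambda\big(u/\sqrt{NJ}\big)\leq u\xi-u^2/4\qquad\mbox{for }|u|\leq t_0\sqrt{NJ}.
\label{dom}
\end{equation}
By Taylor's formula, uniformly for bounded $u$,
\begin{equation}
\Lambda\big(u/\sqrt{NJ}\big)=u\xi-u^2/2+o_P(1).
\label{lan}
\end{equation}

At a maximum $\Lambda\geq0$. So $\hat u=\sqrt{NJ}(\hat\vartheta-\vartheta)$ satisfies $|\hat u|\leq4|\xi|$ on the event above, and $|\hat u|\leq\pi\sqrt{NJ}$ always. Thus $\E\hat u^4\leq K$, and eq.(\ref{lan}) gives $\hat u=\xi+o_P(1)$. This is (i).

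Eqs.(\ref{dom}) and (\ref{lan}), with the bound for $|t|\geq t_0$, show that $e^{\Lambda(u/\sqrt{NJ})}$, extended by zero outside the circle, differs from $e^{u\xi-u^2/2}$ by $o_P(1)$ in $L^1(du)$. This gives (ii) and the expansion in (iii).

It remains to bound $R=\ln\big(\sqrt N\int e^\Lambda dt\big)$. Restricting the integral to $0\leq t\leq1/\sqrt N$ gives
\[
R\geq-\sqrt J\,|\xi|-\frac1{2N}\sum_iB_i ,
\]
and the right side has bounded second moment. On the other hand, $R>x$ means that the posterior density at the true direction is below $\sqrt Ne^{-x}$. The directions with this property within $y/\sqrt N$ of $\hat\vartheta$ have posterior mass at most $2ye^{-x}$. By (i),
\[
\Prob(R>x)\leq2ye^{-x}+Ky^{-4}.
\]
Taking $y=e^{x/5}$ shows that the upper tail is exponentially small, and $\E R^2\leq K$ follows.

\end{document}
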